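# The maximal angle between positive semidefinite and nonnegative circulant matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper is about the maximal angle between a positive semidefinite circulant matrix and an entrywise nonnegative symmetric circulant matrix of order $n$. We prove that this angle is $\pi-\Theta(n^{-1/8})$, with no arithmetic condition on $n$. Up to a constant factor, circulant matrices therefore come as close to being opposite as unrestricted ones. The pairs reaching this rate are explicit: we label a strongly regular graph by base-$p$ digits and average it over cyclic shifts. The same rate holds for circulants over abelian groups of bounded rank, and the deficit from $\pi$ is $O(n^{-1/28})$ for every abelian group of order $n$. We also find the rate for circulants with a prescribed sparsity. As applications, we show that the Fourier transform on $L^2(\mathbb R)$ has nonnegative approximate eigenfunctions for the eigenvalue $-1$, and we determine the order of magnitude in Turán's one-sided power sum problem for $r$ unimodular numbers with nonnegative weights, when the number of powers lies between $16r$ and $r^{3/2}$.

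**Keywords.** Maximal angles between cones, circulant matrices, Pareto singular values, sign uncertainty, power sums.

**AMS subject classification.** 15B05, 15B48, 05C50, 42A05, 11N30

## 1 Introduction

Let $\mathcal P_n$ be the cone of positive semidefinite (PSD) matrices of order $n$, and let $\mathcal N_n$ be the cone of symmetric matrices with nonnegative entries. Their maximal angle $\gamma_n$ is defined by

$$\cos\gamma_n=\min_{P,N}\ \langle P,N\rangle\quad\text{s.t.}\quad P\in\mathcal P_n,\ N\in\mathcal N_n,\ \|P\|_F=\|N\|_F=1. \tag{1}$$

Both cones lie in the copositive cone, whose maximal angle was conjectured to be $3\pi/4$ by Hiriart-Urruty and Seeger [12]. Goldberg and Shaked-Monderer [11] proved that $\gamma_n=3\pi/4$ for $2\le n\le4$, and disproved the conjecture by showing that $\gamma_n\to\pi$. Their examples are strongly regular graphs arising from generalized quadrangles, and give $\pi-\gamma_n=O(n^{-1/8})$. An argument of Zhang [18] shows that this exponent cannot be improved.

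Barbarino, Gillis and Sossa [3] observed that the optimal pairs in small orders, and the best known pair for $n=5$, can be taken circulant. They proposed to restrict (1) to circulant matrices. Both cones then become polyhedral, and the resulting angle $\gamma_n^{\rm c}\le\gamma_n$ is given by a least Pareto singular value, that is, by the optimal value of a problem

$$\mathrm{PSV}(A):\quad\min_{u,v}\ \langle u,Av\rangle\quad\text{s.t.}\quad u,v\ge0,\ \|u\|=\|v\|=1. \tag{2}$$

They proved that (2) is NP-hard in general, and computed $\gamma_n^{\rm c}$ for small $n$. The values they report for odd $n$ from 13 to 23 stay below $0.77\pi$ and are not monotone.

This raises the question of how much the circulant restriction loses. The argument of [11] does not even show that $\gamma_n^{\rm c}\to\pi$, for two reasons. First, the only primitive strongly regular circulant graphs are Paley graphs [6], whose angles tend to $2\pi/3$. Second, padding with zeros destroys the circulant structure, so an example of one order gives no immediate example of the next.

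**Contribution and outline of the paper** Our main result (Theorem 1) is that, as $n\to\infty$ through all integers,

$$(1-o(1))\,n^{-1/8}\ \le\ \pi-\gamma_n\ \le\ \pi-\gamma_n^{\rm c}\ \le\ \Big(\frac{9\sqrt2}{4}+o(1)\Big)n^{-1/8}. \tag{3}$$

The first inequality is essentially known and is recalled in Section 2. The last one is new and is proved in Section 3. The idea is that averaging over cyclic shifts preserves both cones. It usually destroys most of the norm of a sparse matrix, but for a Cayley graph on $\mathbb F_p^4$ labeled by digits it loses only a constant factor, because an addition of four-digit numbers has a bounded number of carry patterns.

Section 4 treats circulants over abelian groups (Theorem 2), sparse circulants (Theorem 3) and, without a rate, circulant graphs (Proposition 2). Section 5 gives the applications to the Fourier transform on the line (Theorem 4) and to power sums (Theorem 5).

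**Notation** We use the trace inner product and the Frobenius norm $\|\cdot\|_F$ for matrices, and the Euclidean norm $\|\cdot\|$ for vectors. The identity and all-ones matrices are $I$ and $J$. We write $e(t)=\exp(2\pi it)$ and $t_\pm=\max(\pm t,0)$. For a symmetric matrix $M$, the matrices $M_\pm$ are obtained by applying $t\mapsto t_\pm$ to its eigenvalues. For $M\neq0$ we set

$$\varepsilon(M)=\|M_+\|_F/\|M\|_F .$$

The relation $M\preceq M'$ means that $M'-M$ is PSD.

Let $G$ be an abelian group of order $n\ge2$. An even function $f:G\to\mathbb R$ defines the symmetric *$G$-circulant* $C_f=(f(a-b))_{a,b\in G}$. Its eigenvalues are $\hat f(\chi)=\sum_xf(x)\chi(x)$, where $\chi$ runs over the characters of $G$, and $\|C_f\|_F^2=n\|f\|^2$. We denote by $\gamma(G)$ the angle obtained by restricting (1) to $G$-circulants, so that $\gamma_n^{\rm c}=\gamma(\mathbb Z_n)$. The *rank* of $G$ is the least number of cyclic factors in a decomposition of $G$. Implied constants are absolute.

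## 2 An obstruction valid for all matrices

In this section, we express the angles through eigenvalues and recall why they cannot approach $\pi$ faster than $n^{-1/8}$. The first statement is essentially [11, Proposition 2].

**Lemma 1.** *Let $\varepsilon(G)$ be the minimum of $\varepsilon(N)$ over the nonzero $G$-circulants $N\in\mathcal N_n$. Then $\pi-\gamma(G)=\arcsin\varepsilon(G)$. The same formula holds for $\gamma_n$, with the minimum taken over $\mathcal N_n\setminus\{0\}$. Moreover, $N\preceq E$ implies $\|N_+\|_F\le\|E\|_F$.*

*Proof.* For $P\in\mathcal P_n$,

$$\langle N,P\rangle\ge-\langle N_-,P\rangle\ge-\|N_-\|_F\|P\|_F,$$

with equality at $P=N_-$. Hence, if $N_-\ne0$, the largest angle between $N$ and $\mathcal P_n$ is $\pi-\arcsin\varepsilon(N)$. The matrix $N_-$ is a polynomial in $N$, so it is a $G$-circulant whenever $N$ is. Matrices with $N_-=0$ can be ignored, since they have $\varepsilon(N)=1$ and give no obtuse angle, whereas $J-I$ gives one. The last claim follows from

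$$\|N_+\|_F^2=\langle N,N_+\rangle\le\langle E,N_+\rangle\le\|E\|_F\|N_+\|_F.\qquad\square$$

The next proof is the triangle-counting argument given for graphs by Zhang [18, Section 5], following Räty, Sudakov and Tomon [16]. It applies equally to weighted graphs.

**Proposition 1.** *Every $N\in\mathcal N_n$ satisfies*

$$\|N_-\|_F^4\le\sqrt n\,\lambda_{\max}(N)\,\|N_+\|_F^3. \tag{4}$$

*Consequently, $\tan(\pi-\gamma_n)\ge n^{-1/8}$ for all $n\ge2$.*

*Proof.* Since $N$ has nonnegative entries, $\operatorname{tr}N\ge0$ and $\operatorname{tr}N^3\ge0$. By the Cauchy–Schwarz inequality,

$$(\operatorname{tr}N_-^2)^2\le\operatorname{tr}N_-\,\operatorname{tr}N_-^3\le\operatorname{tr}N_+\,\operatorname{tr}N_+^3\le\sqrt n\,\|N_+\|_F\cdot\lambda_{\max}(N)\|N_+\|_F^2 .$$

This is (4). As $\lambda_{\max}(N)\le\|N_+\|_F$, we get $\|N_+\|_F\ge n^{-1/8}\|N_-\|_F$, and Lemma 1 concludes the proof. $\square$

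## 3 Circulant matrices reach the optimal rate

We start from a Cayley graph on $\mathbb F_q^4$ with a large angle (Section 3.1). We then move it to another group through an arbitrary labeling (Section 3.2), and finally choose the labeling (Section 3.3).

### 3.1 The elliptic quadric graph

Let $q$ be a prime power. Fix a basis $(1,\omega)$ of $\mathbb F_{q^2}$ over $\mathbb F_q$, and use it to identify $H=\mathbb F_q^4$ with $\mathbb F_{q^2}\times\mathbb F_q\times\mathbb F_q$. Writing $\bar z=z^q$, define

$$Q(z,s,t)=z\bar z-st,\qquad S=\{h\in H\setminus\{0\}:Q(h)=0\}.$$

Let $A=C_{1_S}$ be the adjacency matrix of the corresponding Cayley graph. This graph is classical [7]. We compute its spectrum for completeness.

**Lemma 2.** *We have $|S|=(q-1)(q^2+1)$ and*

$$q^{-1}J-q^2I\ \preceq\ A\ \preceq\ q^{-1}J+qI. \tag{5}$$

*Proof.* Fix a nontrivial additive character $\psi$ of $\mathbb F_q$. The characters of $H$ are

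$$\chi_y(z,s,t)=\psi(\bar az+a\bar z+bs+ct),\qquad y=(a,b,c)\in H.$$

Let $\lambda\in\mathbb F_q^*$. The map $z\mapsto z\bar z$ takes each nonzero value $q+1$ times, so $\sum_z\psi(\lambda z\bar z)=-q$. Completing the square in $z$, and summing first over $s$ in the second sum, we find

$$\sum_z\psi(\lambda z\bar z+\bar az+a\bar z)=-q\,\psi(-a\bar a/\lambda),\qquad\sum_{s,t}\psi(-\lambda st+bs+ct)=q\,\psi(bc/\lambda).$$

Since $1_{\{Q(h)=0\}}=q^{-1}\sum_{\lambda\in\mathbb F_q}\psi(\lambda Q(h))$, it follows that

$$\widehat{1_S}(\chi_y)=q^31_{\{y=0\}}-q\sum_{\lambda\ne0}\psi(-Q(y)/\lambda)-1=q^31_{\{y=0\}}+q-1-q^21_{\{Q(y)=0\}}.$$

Taking $y=0$ gives $|S|$. The eigenvalues of $A-q^{-1}J$ are $q-1$ and $q-1-q^2$, which gives (5). $\square$

### 3.2 Averaging over another group

Let $G$ be an abelian group of order $n\le q^4$, and let $\varphi:G\to H$ be an injective map, not necessarily a homomorphism. For $x\in G$ and $h\in H$, set

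$$r(x,h)=\#\{(a,b)\in G^2:\ a-b=x,\ \varphi(a)-\varphi(b)=h\},$$

and define

$$g(x)=\frac1n\sum_{h\in S}r(x,h),\qquad\kappa(\varphi)=\frac1{n^3}\sum_{x,h}r(x,h)^2. \tag{6}$$

The function $g$ is even and takes values in $[0,1]$. The number $\kappa(\varphi)$ is the proportion of the relations $a-b=a'-b'$ in $G$ that $\varphi$ preserves.

For $G=\mathbb Z_n$, the matrix $C_g$ is the optimal circulant approximation, in the sense of Chan [8], of a principal submatrix of $A$. It is standard that this operation preserves semidefinite inequalities. The point of the next lemma is the lower bound on the norm.

**Lemma 3.** *Let $\kappa=\kappa(\varphi)$, and let $E=q^{-1}J+qI$ be of order $n$. Then*

$$q^{-1}J-q^2I\preceq C_g\preceq E\qquad\text{and}\qquad\|g\|^2\ge\frac{\kappa n}q-q^2. \tag{7}$$

*In particular, if $\kappa n>q^3$, then*

$$\varepsilon(G)^2\le\frac{\|E\|_F^2}{\|C_g\|_F^2}\le\frac{n+2q^2+q^4}{\kappa nq-q^4}. \tag{8}$$

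*Proof.* By (6),

$$(C_g)_{a,b}=\frac1n\sum_{t\in G}A_{\varphi(a+t),\varphi(b+t)}.$$

Thus $C_g$ is an average of reordered principal submatrices of $A$. Each of them satisfies (5) in order $n$, and hence so does $C_g$.

For the norm, put $R(h)=\sum_xr(x,h)^2$. Since $r\ge0$, we may drop the cross terms in $g(x)^2$ to obtain

$$\|g\|^2\ge\frac1{n^2}\sum_{h\in S}R(h). \tag{9}$$

We claim that $\hat R\ge0$. The function $r$ on $G\times H$ is the autocorrelation of the indicator of $\Gamma=\{(a,\varphi(a)):a\in G\}$, so $\hat r=|\widehat{1_\Gamma}|^2\ge0$. The Fourier transform of $r^2$ is a positive multiple of $\hat r*\hat r$, so it is also nonnegative. Its restriction to the characters that are trivial on $G$ is $\hat R$, which proves the claim.

By (5), the function $1_S-q^{-1}+q^21_{\{0\}}$ has a nonnegative Fourier transform as well. Parseval's identity shows that its inner product with $R$ is nonnegative, that is,

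$$\sum_{h\in S}R(h)\ge\frac1q\sum_hR(h)-q^2R(0).$$

Here $\sum_hR(h)=\kappa n^3$, and $R(0)=n^2$ because $\varphi$ is injective. Together with (9), this proves (7).

Finally, $\|E\|_F^2=n(n/q^2+2+q^2)$ and $\|C_g\|_F^2=n\|g\|^2$, so (8) follows from Lemma 1. $\square$

### 3.3 Labeling by digits

Let $p$ be a prime with $p^4\ge n$. For $a\in\{0,\dots,n-1\}$, let $d(a)\in\{0,\dots,p-1\}^4\subset\mathbb Z^4$ be the vector of digits of $a$ in base $p$, starting with the least significant one. The *digit labeling* is

$$\varphi:\mathbb Z_n\to\mathbb F_p^4,\qquad\varphi(a)=d(a)\bmod p.$$

Digit maps are a familiar example of approximate homomorphisms; see for instance [10].

**Theorem 1.** *For $n\ge2$, let $p$ be the least prime with $p^4\ge n$, and let $g$ be defined by (6) with $q=p$ and the digit labeling. Then*

$$N_n=C_g\in\mathcal N_n\qquad\text{and}\qquad P_n=p^{-1}J+pI-C_g\in\mathcal P_n$$

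*are circulant. As $n\to\infty$, their angle is at least $\pi-\big(\tfrac{9\sqrt2}4+o(1)\big)n^{-1/8}$. Consequently, (3) holds, and $\gamma_n^{\rm c}=\pi-\Theta(n^{-1/8})$.*

*Proof.* The memberships follow from (6) and (7).

Let $B=\{d(a):0\le a<n\}$. The integer vector $d(a)-d(b)$ determines both $a-b$ and $\varphi(a)-\varphi(b)$. Hence $n^3\kappa(\varphi)$ is at least the number of quadruples in $B^4$ with $b_1-b_2=b_3-b_4$.

An interval of $m$ integers contains $(2m^3+m)/3$ such quadruples. The full box $\{0,\dots,p-1\}^4$ therefore contains at least $(2/3)^4p^{12}$ of them. Deleting one point from the box destroys at most $4p^8$ quadruples, and $B$ is obtained by deleting $p^4-n$ points. Since $n^3\le p^{12}$, we get

$$\kappa(\varphi)\ge\frac{16}{81}-4\Big(1-\frac n{p^4}\Big).$$

By the prime number theorem, $p^4=(1+o(1))n$. For large $n$, inequality (8) applies and gives

$$\frac{\|N_n+P_n\|_F^2}{\|N_n\|_F^2}\le\frac{2+o(1)}{(16/81-o(1))\,p}=\Big(\frac{81}8+o(1)\Big)n^{-1/4}.$$

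When this ratio is less than one, the angle between $N_n$ and $-P_n$ is acute, and its sine is at most $\|N_n+P_n\|_F/\|N_n\|_F$. This proves the bound on the angle. The first inequality in (3) follows from Proposition 1. $\square$

We now translate the result into the form (2).

**Corollary 1.** *For $n\geq 2$, the least Pareto singular value of $F_n=n^{-1/2}\big(\cos(2\pi jk/n)\big)_{j,k\in\mathbb Z_n}$ is $\cos\gamma_n^{\rm c}=-1+\Theta(n^{-1/4})$.*

*Proof.* For even unit vectors $u,v\ge0$, let $N=n^{-1/2}C_v$, and let $P$ be the circulant with eigenvalues $u_j$. This parametrizes the feasible circulant pairs in (1), and $\langle P,N\rangle=\langle u,F_nv\rangle$. The minimum over even vectors is thus $\cos\gamma_n^{\rm c}<0$.

Replacing general $u,v\geq 0$ by their even parts preserves nonnegativity and the value $\langle u,F_nv\rangle$, and does not increase the norms. Hence the minimum in (2) is the same. $\square$

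**Remark 1.** The convergence is too slow to be visible in the range computed in [3]. By Proposition 1, an angle of $0.9\pi$ requires $n>8000$, with or without the circulant restriction.

## 4 Other classes of structured matrices

In this section, we change the group, restrict the number of nonzero entries, and finally require the entries to be 0 or 1.

### 4.1 Circulants over abelian groups

For a group with $\rho$ cyclic factors, the $G$-circulants are the multilevel circulant matrices with $\rho$ levels. Each level costs one more carry.

**Theorem 2.** *Let $G$ be an abelian group of order $n\ge2$ and rank $\rho$. Then $\tan(\pi-\gamma(G))\ge n^{-1/8}$ and*

$$\sin\gamma(G)\le\min\Big\{20\,(3/2)^{\rho/2}\,n^{-1/8},\ 5\,n^{-1/28}\Big\}.$$

*In particular, $\pi-\gamma(G)$ has order $n^{-1/8}$ when the rank is bounded, and equals $n^{-1/8+o(1)}$ when $\rho=o(\log n)$.*

*Proof.* The first claim follows from Proposition 1. By Lemma 1, $\sin\gamma(G)=\varepsilon(G)$.

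Write $G=\mathbb Z_{n_1}\times\dots\times\mathbb Z_{n_\rho}$, and represent its elements by the points of the box $\prod_i\{0,\dots,n_i-1\}$. The map

$$\iota(a)=a_1+n_1a_2+n_1n_2a_3+\cdots$$

is a bijection from this box onto $\{0,\dots,n-1\}$. By Bertrand's postulate, there is a prime $p$ with $n\le p^4\le16n$. Put $\varphi(a)=d(\iota(a))\bmod p$.

For $z\in\mathbb Z^\rho$, let $r_0(z)$ be the number of pairs $(a,b)$ in the box with $a-b=z$ in $\mathbb Z^\rho$. All these pairs have the same difference in $G$, and the same value $t=\iota(a)-\iota(b)$. The equation

$$y_0+y_1p+y_2p^2+y_3p^3=t,\qquad|y_i|<p,$$

has at most 8 integer solutions: there are at most two choices for each of $y_0,y_1,y_2$ in turn, and these determine $y_3$. Hence $\varphi(a)-\varphi(b)$ takes at most 8 values on these pairs. By the Cauchy–Schwarz inequality,

$$n^3\kappa(\varphi)\ge\frac18\sum_zr_0(z)^2=\frac18\prod_i\frac{2n_i^3+n_i}3\ge\kappa_0n^3,\qquad\kappa_0=\frac18\Big(\frac23\Big)^\rho.$$

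If $\kappa_0p\ge32$, the last fraction in (8) has numerator at most $25n$ and denominator at least $\kappa_0np/2$. Thus $\varepsilon(G)^2\le50/(\kappa_0p)$. This bound is trivial if $\kappa_0p<32$. In both cases,

$$\varepsilon(G)^2\le400\,(3/2)^\rho\,n^{-1/4}. \tag{10}$$

For groups of large rank we use a subgroup instead. The group $G$ contains $\mathbb Z_\ell^\rho$ for some prime $\ell$. If $\rho\ge4$, it therefore contains the additive group of $\mathbb F_q^4$ with $q=\ell^{\lfloor\rho/4\rfloor}\ge2^{(\rho-3)/4}$. Extending $1_S$ by zero gives a $G$-circulant that is a direct sum of copies of $A$. By Lemmas 1 and 2,

$$\varepsilon(G)^2\le\frac{2q^2+2}{(q-1)(q^2+1)}\le\frac4q\le7\cdot2^{-\rho/4}. \tag{11}$$

The final bound in (11) is trivial for $\rho<4$. Multiply (10) by the power $5/2$ of (11). Since $2^{5/8}>3/2$, we obtain

$$\varepsilon(G)^7\le400\cdot7^{5/2}\,n^{-1/4}\le5^7n^{-1/4}.\qquad\square$$

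### 4.2 Sparse circulants

Summing along the diagonals of $A$, without reducing modulo $n$, produces a cosine polynomial that works for all sufficiently large orders at once. For a finitely supported $g:\mathbb Z\to\mathbb R$, write $\hat g(\theta)=\sum_xg(x)e(x\theta)$.

**Lemma 4.** *For every prime $p$, there are an even function $g:\mathbb Z\to[0,1]$ and a nonnegative cosine polynomial $w$ of degree less than $p^4$ such that:*

1. *$g(0)=0$, and $g$ is supported on at most $16p^3$ points of $(-p^4,p^4)$;*
2. *$\sum_xg(x)\le p^3$ and $\|g\|^2\ge p^3/32$;*
3. *$\hat g\le w$ everywhere, and $\|w\|_{L^2[0,1]}\le2p$.*

*Proof.* Let $M=p^4$, and index $A$ by $\{0,\dots,M-1\}$ through the digit labeling. Set

$$g(x)=\frac1M\sum_{a-b=x}A_{a,b},$$

where the difference is taken in $\mathbb Z$. Then $g(0)=0$ and $\sum_xg(x)=|S|\in[p^3/2,p^3]$.

Each $h\in S$ has at most 16 lifts to $\mathbb Z^4\cap(-p,p)^4$, and $d(a)-d(b)$ determines $a-b$. The support of $g$ thus has at most $16|S|$ points. By the Cauchy–Schwarz inequality, $\|g\|^2\ge|S|/16$.

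With $v=(e(a\theta))_{0\le a<M}$, we have $\hat g(\theta)=M^{-1}v^*Av$. Hence (5) gives

$$\hat g(\theta)\le w(\theta):=p^{-1}\Phi(\theta)+p,\qquad\Phi(\theta)=\frac1M\Big|\sum_{a=0}^{M-1}e(a\theta)\Big|^2.$$

The Fejér kernel $\Phi$ satisfies $0\le\Phi\le M$ and has integral one. Therefore $\|\Phi\|_{L^2}\le p^2$, and $\|w\|_{L^2}\le2p$. $\square$

**Theorem 3.** *For $n\ge2$ and $k\ge1$, the minimum of $\varepsilon(N)$ over the nonzero circulants $N\in\mathcal N_n$ with at most $k$ nonzero entries per row is*

$$\Theta\big(\max\{n^{-1/8},\,k^{-1/6}\}\big).$$

*Proof.* Let $N=C_f$ be such a matrix and let $\varepsilon=\varepsilon(N)$. We have $\lambda_{\max}(N)\le\varepsilon\|N\|_F$, and also

$$\lambda_{\max}(N)=\sum_xf(x)\le\sqrt{k/n}\,\|N\|_F.$$

Hence (4) gives $(1-\varepsilon^2)^2\le\min\{\sqrt n\,\varepsilon^4,\sqrt k\,\varepsilon^3\}$, which implies the lower bound.

For the upper bound, let $y=\min\{(n/2)^{1/4},(k/16)^{1/3}\}$. If $y<2$, take $N=I$. Otherwise, choose a prime $p\in[y/2,y]$ and reduce the function $g$ of Lemma 4 modulo $n$. Since $n\ge2p^4$, no two points of its support are identified. The resulting circulant $N$ has at most $k$ nonzero entries per row, and $\|N\|_F^2\ge np^3/32$. Its eigenvalues are $\hat g(j/n)\le w(j/n)$. As $w$ has degree less than $n/2$,

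$$\|N_+\|_F^2\le\sum_{j=0}^{n-1}w(j/n)^2=n\|w\|_{L^2}^2\le4np^2.$$

Thus $\varepsilon(N)^2\le128/p\le256/y$. $\square$

### 4.3 Circulant graphs

The cyclic constructions above use weights. We now show that adjacency matrices of circulant graphs also have angles arbitrarily close to $\pi$, although we obtain this only for selected prime orders and without a rate. The mechanism is an approximate version of uniform cyclotomy [4].

Fix an odd integer $m\ge3$. For a prime ideal $\mathfrak p\nmid m$ of $\mathbb Q(e(1/m))$, let $\chi$ be the $m$-th power residue character of its residue field, and let

$$J_{\mathfrak p}(a,b)=\sum_x\chi^a(x)\chi^b(1-x).$$

We use two classical facts.

- For $a,b,a+b\not\equiv0\pmod m$, the map $\mathfrak p\mapsto-J_{\mathfrak p}(a,b)/\sqrt{\mathrm N\mathfrak p}$ extends to a unitary Hecke character (Weil [17]).
- The joint values of finitely many unitary Hecke characters at prime ideals are equidistributed, for Dirichlet density, in a closed subgroup of a torus (Hecke; see [13, Chapter XV]). In particular, they are simultaneously arbitrarily close to 1 at infinitely many prime ideals of degree one.

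**Proposition 2.** *For every odd $m\ge3$, there is a sequence of primes $p\equiv1\pmod m$, tending to infinity, with the following property. The adjacency matrix $N$ of the circulant graph on $\mathbb Z_p$ whose connection set consists of the nonzero $m$-th powers satisfies*

$$\cos\angle(N,N_-)\to-1+1/m.$$

*Proof.* Choose a sequence of prime ideals of degree one, with norms $p\to\infty$, along which all the Hecke characters above tend to 1. Since $m$ is odd, $\chi(-1)=1$, so $N$ is symmetric.

For $a\in\mathbb Z_m\setminus\{0\}$, let $\tau_a=\sum_x\chi^a(x)e(x/p)$ and $u_a=-\tau_a/\sqrt p$, and put $u_0=1$. The standard identities for Gauss sums give $|u_a|=1$, $u_au_{-a}=1$, and

$$\frac{u_au_b}{u_{a+b}}=-\frac{J_{\mathfrak p}(a,b)}{\sqrt p}\to1\qquad(a,b,a+b\ne0).$$

Along a subsequence, $u$ therefore converges to a character of $\mathbb Z_m$, say $u_a\to\zeta^a$ with $\zeta^m=1$. For $t\ne0$, the eigenvalue of $N$ at the character $x\mapsto e(tx/p)$ is

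$$\frac1m\Big(-1+\sum_{a\ne0}\overline{\chi(t)}^{\,a}\tau_a\Big)=\frac{\sqrt p}m\Big(1-m\,1_{\{\chi(t)=\zeta\}}+o(1)\Big),$$

uniformly in $t$. For large $p$, exactly $(p-1)/m$ eigenvalues are negative, and each equals $-(1-1/m+o(1))\sqrt p$. Since $\|N\|_F^2=p(p-1)/m$, we get $\|N_-\|_F/\|N\|_F\to1-1/m$. $\square$

## 5 Applications

We apply the construction to two extremal problems of Fourier analysis, both posed over groups with no nontrivial finite subgroup.

### 5.1 Nonnegative functions with an almost nonpositive Fourier transform

Let $\hat f(\xi)=\int f(t)e(-t\xi)\,dt$. A nonzero $f\in L^2(\mathbb R)$ cannot satisfy both $f\ge0$ and $\hat f\le0$, as one sees by pairing with the Gaussian $\exp(-\pi t^2)$. Sign uncertainty principles [5, 9] constrain where the exceptional signs can occur. We show that they can have arbitrarily small relative $L^2$ mass, and we determine the price.

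For a nonzero even function $f\ge0$ with $f,\hat f\in L^1(\mathbb R)$, define the dilation-invariant quantities

$$\varepsilon(f)=\frac{\|\hat f_+\|_2}{\|f\|_2},\qquad U(f)=\frac{\|f\|_1\|\hat f\|_1}{\|f\|_2^2},$$

where $\hat f_\pm$ are the positive and negative parts of $\hat f$.

**Theorem 4.** *As $u\to\infty$, the infimum of $\varepsilon(f)$ over such functions with $U(f)\le u$ is $\Theta(u^{-1/2})$. Moreover,*

$$\inf\big\{\|\hat h+h\|_2:\ h\in L^2(\mathbb R),\ h\ge0,\ \|h\|_2=1\big\}=0. \tag{12}$$

*Proof.* We have $\int\hat f^3=(f*f*f)(0)\ge0$ and $\hat f\le\|f\|_1$. As in Proposition 1,

$$\|\hat f_-\|_2^4\le\|\hat f_-\|_1\int\hat f_-^3\le\|\hat f\|_1\int\hat f_+^3\le\|\hat f\|_1\|f\|_1\|\hat f_+\|_2^2.$$

Hence $(1-\varepsilon(f)^2)^2\le U(f)\,\varepsilon(f)^2$, which gives the lower bound.

For the upper bound, take $g$ from Lemma 4 and put $f(t)=\sum_xg(x)(1-|t-x|)_+$. Then $\hat f=\hat g\,\sigma$, where $\sigma(\xi)=\big(\frac{\sin\pi\xi}{\pi\xi}\big)^2\ge0$. Poisson summation gives

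$$\sum_{j\in\mathbb Z}\sigma(\xi+j)=1,\qquad\sum_{j\in\mathbb Z}\sigma(\xi+j)^2=\frac{2+\cos2\pi\xi}3\in\Big[\frac13,1\Big].$$

It follows from Lemma 4 that

$$\|\hat f_+\|_2^2\le4p^2,\qquad\|f\|_2^2\ge p^3/96,\qquad\|f\|_1\le p^3.$$

Since $\int_0^1\hat g=g(0)=0$, we also have $\|\hat f\|_1=2\int_0^1\hat g_+\le4p$. Therefore $\varepsilon(f)^2\le384/p$ and $U(f)\le384p$. It remains to choose a prime $p\in[u/768,u/384]$.

Finally, let $h=f+\hat f_-\ge0$. Since $f$ is even, $\hat h+h$ is the sum of $\hat f_+$ and its Fourier transform. Hence $\|\hat h+h\|_2\le2\varepsilon(f)\|f\|_2\le2\varepsilon(f)\|h\|_2$, which proves (12). $\square$

### 5.2 Turán's one-sided power sum problem

For positive integers $r$ and $K$, let

$$T(r,K)=\min_{b,z}\ \max_{1\le\nu\le K}\ \operatorname{Re}\sum_{j=1}^rb_jz_j^\nu\quad\text{s.t.}\quad|z_j|=1,\ b_j\ge0,\ \sum_jb_j=1.$$

See [15, Chapter 5] and [1] for background. If the real part is replaced by the modulus, the answer has order $r^{-1/2}$ throughout the range considered below. The one-sided problem behaves differently, and has a transition at $K=r^{4/3}$.

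The lower bounds in the next proof are standard arguments for spherical codes: the first adapts one of Balla, and the second is Levenshtein's bound of degree three [14]. The same regimes occur for the second eigenvalue of regular graphs [2, 16]. Our contribution is that power sums attain these bounds.

**Theorem 5.** *For $16r\le K\le r^{3/2}$,*

$$T(r,K)=\Theta\big(\max\{r^{-2/3},\,K/r^2\}\big).$$

*Proof. Upper bound.* Since $T(r,K)\le1$, we may assume that $r$ is large. Let $n=\max\{K+1,\lceil r^{4/3}\rceil\}$, so that the goal is $T(r,K)=O(n/r^2)$. Choose a prime $p\in[64n/r,128n/r]$. Then $p^4\ge n$.

Suppose first that $2p^3\le n$. Define $g$ on $\mathbb Z_n$ by (6), with $q=p$ and the digit labeling. By (7),

$$\sum_xg(x)\ge\frac np-p^2\ge\frac n{2p},\qquad\sum_xg(x)e(\nu x/n)\le p\quad(1\le\nu<n).$$

Every $x$ in the support of $g$ is congruent modulo $n$ to $\sum_iy_ip^i$ for some $y\in\mathbb Z^4$ with

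$$|y_0|,|y_1|,|y_2|<p,\qquad|y_3|<n/p^3,\qquad Q(y\bmod p)=0.$$

The form $Q$ is monic of degree two in $y_0$, so each choice of $(y_1,y_2,y_3)$ allows at most four values of $y_0$. The support thus has at most $4(2p)^2(3n/p^3)=48n/p\le r$ points. Taking the numbers $e(x/n)$, with weights proportional to $g(x)$, gives

$$T(r,K)\le2p^2/n=O(n/r^2).$$

Suppose now that $2p^3>n$. Then $r^{3/2}=O(n)$, and it suffices to show $T(r,K)=O(r^{-1/2})$. This follows from Montgomery's construction [15]. Choose a prime $\ell\in[r/2,r]$ and a multiplicative character $\chi$ of order $\ell-1$. Give equal weights to the numbers $\chi(x)e(x/\ell)$, for $x\in\mathbb F_\ell^*$. By the Gauss sum estimate, the weighted power sums have modulus at most $\sqrt\ell/(\ell-1)$ for $1\le\nu<\ell(\ell-1)$. For large $r$, this range contains $1,\dots,K$.

*First lower bound.* Fix a feasible pair $(b,z)$. Put $c_\nu=\operatorname{Re}\sum_jb_jz_j^\nu$ and $s=\max\{0,c_1,\dots,c_K\}$. The unit vectors $v_\nu=(\sqrt{b_j}\,z_j^\nu)_j\in\mathbb C^r=\mathbb R^{2r}$ satisfy $\langle v_\nu,v_\mu\rangle=c_{\nu-\mu}$.

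Let $L=8r$, so that $2L\le K$. For $0<|\nu|<L$, set $y_\nu=(c_\nu)_-$, and write $X=\sum y_\nu$ and $Y=\sum y_\nu^2$. Since $Y=-\langle v_0,\sum y_\nu v_\nu\rangle$,

$$Y^2\le\Big\|\sum y_\nu v_\nu\Big\|^2\le Y+sX^2. \tag{13}$$

Expanding $\|v_1+\dots+v_{2L}\|^2\ge0$ gives

$$0\le\sum_{|\nu|<2L}\Big(1-\frac{|\nu|}{2L}\Big)c_\nu\le1+2Ls-\frac X2,$$

so $X\le2+4Ls$.

The Gram matrix of $v_1,\dots,v_L$ has trace $L$ and rank at most $2r$. Its squared Frobenius norm is therefore at least $4L$. It is also at most $L(1+Y+Ls^2)$, so $Y\ge3-Ls^2$.

Assume that $s<L^{-2/3}/3$. Then $Y\ge2$, and (13) gives $sX^2\ge2$. On the other hand, $X\le\frac73L^{1/3}$ because $L\ge8$, so $sX^2\le49/27<2$. This contradiction proves

$$s\ge r^{-2/3}/12. \tag{14}$$

In particular, $s=\max_{1\le\nu\le K}c_\nu$.

*Second lower bound.* Let $D=2r$. For bounded $r$, (14) already suffices. By (14), we may thus assume $a:=1/(sD)\le1$. If $s^2>1/(2D)$, then $s\ge K/(2r^2)$ and we are done. Otherwise $a\ge2s$, and we consider the polynomial

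$$\Psi(t)=(t-s)(t+a)^2=t^3+(2a-s)t^2+a(a-2s)t-sa^2.$$

Let $W$ be the Gram matrix of $v_1,\dots,v_K$. Both $W$ and its entrywise cube are PSD, so their entries have nonnegative sums. Moreover, $\|W\|_F^2\ge K^2/D$. Using $sa^2=a/D$, we obtain

$$\sum_{i,j}\Psi(W_{ij})\ge K^2\,\frac{a-s}D\ge\frac{K^2a}{2D}.$$

Each off-diagonal term on the left is nonpositive, and each diagonal term is at most 4. Hence $Ka\le8D$, that is, $s\ge K/(32r^2)$. $\square$

## 6 Conclusion

Restricting problem (1) to circulant matrices makes it polyhedral, and we have shown that this changes the deficit from $\pi$ by at most a constant factor, in every order. Three questions are not settled here.

1. We do not know the leading constant in (3), nor whether $(\pi-\gamma_n^{\rm c})/(\pi-\gamma_n)$ stays bounded away from 1 along the primes.
2. We do not know whether the exponent $1/8$ holds for all abelian groups. The groups $\mathbb Z_6^\rho$ are a natural test case.
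3. We do not know whether circulant graphs without weights approach the angle $\pi$ at a polynomial rate.

## References

[1] J. Andersson. Lower bounds in some power sum problems. arXiv preprint, 2007.

[2] I. Balla. Equiangular lines via matrix projection. arXiv:2110.15842.

[3] G. Barbarino, N. Gillis, D. Sossa. Computing the least cone-constrained singular value of matrices. arXiv:2504.04069. See also their talk *Computing cone-constrained singular values of matrices*, 22 May 2025.

[4] L. D. Baumert, W. H. Mills, R. L. Ward. Uniform cyclotomy. *J. Number Theory* 14, 1982.

[5] J. Bourgain, L. Clozel, J.-P. Kahane. Principe d'Heisenberg et fonctions positives. *Ann. Inst. Fourier* 60, 2010.

[6] W. G. Bridges, R. A. Mena. Rational circulants with rational spectra and cyclic strongly regular graphs. *Ars Combin.* 8, 1979.

[7] R. Calderbank, W. M. Kantor. The geometry of two-weight codes. *Bull. London Math. Soc.* 18, 1986.

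[8] T. F. Chan. An optimal circulant preconditioner for Toeplitz systems. *SIAM J. Sci. Statist. Comput.* 9, 1988.

[9] H. Cohn, F. Gonçalves. An optimal uncertainty principle in twelve dimensions via modular forms. *Invent. Math.* 217, 2019.

[10] P. Diaconis, X. Shao, K. Soundararajan. Carries, group theory, and additive combinatorics. *Amer. Math. Monthly* 121, 2014.

[11] F. Goldberg, N. Shaked-Monderer. On the maximum angle between copositive matrices. *Electron. J. Linear Algebra* 27, 2014.

[12] J.-B. Hiriart-Urruty, A. Seeger. A variational approach to copositive matrices. *SIAM Review* 52, 2010.

[13] S. Lang. *Algebraic Number Theory*, 2nd edition. Springer, 1994.

[14] V. I. Levenshtein. Universal bounds for codes and designs. In *Handbook of Coding Theory*. Elsevier, 1998.

[15] H. L. Montgomery. *Ten Lectures on the Interface between Analytic Number Theory and Harmonic Analysis*. AMS, 1994.

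[16] E. Räty, B. Sudakov, I. Tomon. Positive discrepancy, MaxCut, and eigenvalues of graphs. arXiv:2311.02070.

[17] A. Weil. Jacobi sums as "Grössencharaktere". *Trans. Amer. Math. Soc.* 73, 1952.

[18] S. Zhang. Extremal values for the square energies of graphs. arXiv:2409.15504.
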